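# Nearly Submodular Functions and the Region of Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-decreasing set functions on $N$ elements whose marginal gains can increase by a factor of at most $1+\epsilon$ as the set grows. The *distortion* of such a function is the smallest factor within which a submodular function matches all of its marginal gains. Gupta, Pequito and Bogdan base their greedy guarantee on such a match, and they ask for conditions that ensure one exists. We give a sufficient condition and show that it is nearly the best possible. For $0<\epsilon\le 1/(20N)$ and $\theta=20\epsilon N$, the marginal gains *raised to the power* $1+\theta$ are always within a factor $(9N)^\theta$ of submodular ones. In the other direction, we construct functions whose violations of submodularity compound exponentially. Consequently, if the nonzero gains lie within a factor $2^N$ of each other and $\epsilon\le 1$, the logarithm of the worst-case distortion is $\min\{\epsilon N^2,N\}$ up to a factor $O(\log N)$. Without any restriction on the gains, the worst-case distortion is $2^{\Theta(N)}$ whenever $N^{-1+\eta}\le\epsilon\le1$ for a fixed $\eta>0$.

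**Keywords:** non-submodular functions, region of submodularity, diminishing returns, stability, lower bounds

## 1 Introduction

Many objectives in sensor selection, experimental design and sparse learning are not submodular, and yet greedy selection does well on them. Gupta et al. (2018) explain this by comparison. They call $f$ *$\delta$-approximate submodular* if its marginal gains are within $1\pm\delta$ of those of a submodular function $g$. The available functions $g$ form the *region of submodularity* (ROS), and each of them yields a performance bound for $f$.

The method applies only if this region is non-empty. Gupta et al. prove that non-emptiness requires $\delta\ge(1-\gamma_f)/(1+\gamma_f)$, where $\gamma_f$ is the submodularity ratio, and they leave sufficient conditions open. This raises three questions:

- If diminishing returns fail by a factor of at most $1+\epsilon$, must the region be non-empty for some $\delta$ comparable to $\epsilon$?
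- If not, how small must $\epsilon$ be?
- How much of the true performance of greedy selection can the best comparison function miss?

**Main contributions.**

**A sufficient condition.** For $\epsilon\le1/(20N)$, we construct a submodular function whose gains follow a power of the gains of $f$ (Theorem 1). If the nonzero gains span a ratio $\Delta$, this places a function in the region as soon as $\delta\ge10\epsilon N\ln(9N\Delta)$.

**An exponential lower bound.** For $N^{-2}\le\epsilon\le1$, we construct functions with distortion $(1+\epsilon N)^{\Omega(N/\log N)}$ (Theorem 2). The necessary condition of Gupta et al. certifies at most $1+\epsilon$ for these functions.

**The threshold.** For $\Delta\le2^N$ and fixed $\delta\in(0,1)$, the region is always non-empty if $\epsilon$ is a small multiple of $N^{-2}$. It can be empty if $\epsilon$ is a large multiple of $N^{-2}\log N$ (Theorem 3 and Proposition 1).

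## 2 Preliminaries

Objectives $f:2^\Omega\to\mathbb R$ are non-decreasing, with $f(\emptyset)=0$ and $|\Omega|=N\ge2$. We write $S+a=S\cup\{a\}$ and $f_S(R)=f(S\cup R)-f(S)$. Inequalities between gains $f_S(a)$ are meant for all $S$ and all $a\notin S$.

**Definition 1** (Gupta et al., 2018). For $0\le\delta<1$, the region $\mathrm{ROS}(f,\delta)$ consists of the non-decreasing submodular $g$ with
$$(1-\delta)g_S(a)\le f_S(a)\le(1+\delta)g_S(a).$$

**Definition 2.** The *distortion* $D(f)$ is the least $D\ge1$ for which some submodular $g$ satisfies $f_S(a)\le g_S(a)\le Df_S(a)$. It is $\infty$ if there is no such $D$.

We always normalize $g(\emptyset)=0$. Rescaling $g$ shows that
$$\mathrm{ROS}(f,\delta)\neq\emptyset\iff D(f)\le\frac{1+\delta}{1-\delta}.\tag{1}$$

The submodularity ratio $\gamma_f$ is the largest $\gamma\le1$ with $\sum_{a\in R\setminus S}f_S(a)\ge\gamma f_S(R)$ for all $S,R$. The necessary condition above reads $D(f)\ge1/\gamma_f$. There is no upper bound in terms of $\gamma_f<1$. For instance, the values $f(\{1\})=0$, $f(\{2\})=1$, $f(\{1,2\})=1+\eta$ give $\gamma_f=1/(1+\eta)$ and $D(f)=\infty$. We therefore use the following stronger, standard hypothesis.

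**Definition 3.** The function $f$ has *$\epsilon$-diminishing returns*, or is *$\epsilon$-DR*, if $f_T(a)\le(1+\epsilon)f_S(a)$ whenever $S\subseteq T$ and $a\notin T$.

Telescoping shows that such a function has $\gamma_f\ge1/(1+\epsilon)$, and that
$$f_T(R)\le(1+\epsilon)f_S(R)\qquad\text{for all }S\subseteq T\text{ and all }R.\tag{2}$$

**Definition 4.** The *range* $\Delta(f)$ is the ratio of the largest gain of $f$ to its smallest nonzero gain, with $\Delta(0)=1$. We write $D(N,\epsilon,\Delta)$ for the supremum of $D(f)$ over all $\epsilon$-DR functions on $N$ elements with range at most $\Delta$.

Integer-valued functions with $b$-bit values have range at most $2^b$.

## 3 Results

We first give two upper bounds on the distortion, then the lower bound, and finally compare them.

### 3.1 Existence of approximations

**Lemma 1.** *If $D(f)<\infty$, then $f$ is $(D(f)-1)$-DR. Conversely, every $\epsilon$-DR function has $D(f)\le(1+\epsilon)N2^{N-1}$.*

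*Proof.* For the first claim, $f_T(a)\le g_T(a)\le g_S(a)\le D(f)f_S(a)$.

For the second, put $c_F=N\min_{b\notin F}f_F(b)$ for $F\subsetneq\Omega$. Consider the submodular function $g(S)=\sum_Fc_F\mathbf 1[S\not\subseteq F]$. The gain $g_S(a)$ is the sum of $c_F$ over the sets $F\supseteq S$ that omit $a$. There are at most $2^{N-1}$ such sets, and each has $c_F\le Nf_F(a)\le(1+\epsilon)Nf_S(a)$.

Now let $w=f_S(a)>0$. Starting from $S$, keep adding elements whose current gain is less than $w/N$, until none remains. The resulting set $F$ has $f(F)-f(S)<w$, so it omits $a$. It also has $c_F\ge w$. Hence $g_S(a)\ge w$. ∎

Definition 3 thus describes exactly the functions of finite distortion. For small $\epsilon$, a much better approximation exists.

**Theorem 1.** *Let $f$ be $\epsilon$-DR with $0<\epsilon\le1/(20N)$, and let $\theta=20\epsilon N$. There is a submodular $g$ with*
$$f_S(a)^{1+\theta}\le g_S(a)\le(9N)^\theta f_S(a)^{1+\theta}.$$
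*In particular, $D(f)\le\big(9N\Delta(f)\big)^{20\epsilon N}$.*

The proof is in Appendix A. Its idea is to minimize, over the supersets of $S$, the value of $f$ plus a concave penalty of about $t$ per missing element. The resulting function of $S$ ignores gains much smaller than $t$, and it has a surplus of submodularity at gains near $t$. We integrate these functions against $\theta t^{\theta-1}dt$. With this weight, the surplus at each scale pays for the violations inherited from all smaller scales.

### 3.2 Lower bound

**Theorem 2.** *Let $N$ exceed an absolute constant, let $N^{-2}\le\epsilon\le1$, and let $L$ be an integer with $1\le L\le N/(300\ln N)$. There is an integer-valued $\epsilon$-DR function $f$ on $N$ elements with*
$$f(\Omega)\le N^{15L}\qquad\text{and}\qquad D(f)\ge(1+\epsilon N)^{L/50}.$$

The proof is in Appendix B and proceeds in $L$ rounds. Each round adapts the secret-sharing argument of Csirmaz (1997). It uses a set $Q$ of about $N/2$ elements to force a further factor $1+\Omega(\epsilon N)$ between $g$ and $f$.

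The difficulty is that there is no room for a new set $Q$ in each round. We show that the *same* set can be reused, at the cost of $O(\log N)$ new elements per round. These elements first make $Q$ negligible for $f$. They then force any $g$ for which $Q$ is not negligible to be very large.

### 3.3 Worst-case distortion

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that the following hold for all sufficiently large $N$.*

*(a) If $0<\epsilon\le1/(20N)$ and $N^{16}\le\Delta\le2^N$, then*
$$c_1\frac{\epsilon N\ln\Delta}{\ln N}\le\ln D(N,\epsilon,\Delta)\le c_2\,\epsilon N\ln\Delta.$$

*(b) If $0<\epsilon\le1$, then*
$$c_1\frac{\min\{\epsilon N^2,N\}}{\ln N}\le\ln D(N,\epsilon,2^N)\le c_2\min\{\epsilon N^2,N\}.$$

*(c) If $0<\eta\le1$, $N^{-1+\eta}\le\epsilon\le1$ and $2^N\le\Delta\le\infty$, then*
$$c_1\eta N\le\ln D(N,\epsilon,\Delta)\le c_2N.$$

The proof is in Appendix C. Table 1 lists the resulting regimes.

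| Violation $\epsilon$ | Worst-case distortion |
|---|---|
| $o(N^{-2})$ | $1+o(1)$ |
| $N^{-2+\eta}$ | $\exp(N^{\eta+o(1)})$ |
| $N^{-1+\eta}$ | $2^{\Theta(N)}$ |

Table 1: Worst-case distortion for range at most $2^N$ and fixed $0<\eta\le1$.

## 4 Applications

### 4.1 Region of submodularity

**Proposition 1.** *Let $0<\delta<1$.*

*(a) If $f$ is $\epsilon$-DR with $0<\epsilon\le1/(20N)$ and $\delta\ge10\epsilon N\ln(9N\Delta(f))$, then $\mathrm{ROS}(f,\delta)\ne\emptyset$.*

*(b) There is a constant $C_\delta$ such that, for all large $N$, some $(C_\delta N^{-2}\ln N)$-DR function of range at most $2^N$ has $\mathrm{ROS}(f,\delta)=\emptyset$.*

*Proof.* Part (a) follows from (1), Theorem 1 and $\ln\frac{1+\delta}{1-\delta}\ge2\delta$. Part (b) follows from (1) and Theorem 3(b). ∎

### 4.2 Performance bounds

Put $\rho=(1-\delta)/(1+\delta)$ and $\kappa=1-\rho(1-\alpha_\delta)$, where $\alpha_\delta$ is the least total curvature in $\mathrm{ROS}(f,\delta)$. For a budget $k$, Theorem 3 of Gupta et al. (2018) guarantees the greedy ratio
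$$\frac1\kappa\Big(1-\Big(1-\frac{\kappa\rho}k\Big)^k\Big).\tag{3}$$

**Proposition 2.** *Fix $0<\eta<1$. There are functions on $N$ elements for which greedy selection has ratio at least $1-1/e-o(1)$, while (3) is at most $e^{-\Omega(N)}$ for every budget and every $\delta$ with a non-empty region. They satisfy $\gamma_f\ge1-N^{-1+\eta}$.*

*Proof.* Take $\epsilon=N^{-1+\eta}$ and the largest $L$ in Theorem 2. The greedy ratio is at least $1-e^{-\gamma_f}$ (Das and Kempe, 2011), and $\gamma_f\ge1/(1+\epsilon)$. By Bernoulli's inequality and (1), the quantity (3) is at most $\rho\le1/D(f)$. ∎

This conclusion does not depend on having gains equal to zero. The function $f(S)+\xi|S|$ is also $\epsilon$-DR. By compactness, the lower limit of its distortion as $\xi\downarrow0$ is at least $D(f)$.

### 4.3 The exponent in Theorem 1

**Proposition 3.** *Let $f$ be the function of Theorem 2. Suppose that $\theta\ge0$ and that a submodular $g$ satisfies $f_S(a)^{1+\theta}\le g_S(a)\le Af_S(a)^{1+\theta}$. Then*
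$$\theta\ge\frac{\ln(1+\epsilon N)}{1500\ln N}\qquad\text{or}\qquad A\ge(1+\epsilon N)^{L/100}.$$

*Proof.* The nonzero gains of $f$ lie in $[1,N^{15L}]$, so $AN^{15L\theta}\ge D(f)\ge(1+\epsilon N)^{L/50}$. ∎

Hence, for $N^{-2}\le\epsilon\le1/(20N)$, the choice $\theta=20\epsilon N$ in Theorem 1 is optimal up to a factor $O(\log N)$.

## 5 Related Work

Definition 3 appears under several names (Lehmann et al., 2006; Chamon and Ribeiro, 2017; Bogunovic et al., 2018; Kuhnle et al., 2018). Those works use it to analyze algorithms directly. Horel and Singer (2016) assume closeness to a submodular function in value, and Gupta et al. (2018) assume closeness in marginal gains. The only published general bound on the distortion that we know of is $D(f)\ge1/\gamma_f$, from the latter paper.

The closest stability results are additive. Kalton and Roberts (1983) show that approximately modular functions are uniformly close to modular ones. Chierichetti et al. (2020) show that an additive violation $\epsilon$ of submodularity can be repaired by changing values by $O(\epsilon N^2)$, and that a change of $\Omega(\epsilon\sqrt N)$ can be necessary. Like Iyer and Bilmes (2012), they add a concave function of the cardinality. In our setting that correction gives $D(f)\le1+\epsilon N\Delta(f)$, and only if no gain vanishes. Theorem 1 allows zero gains, and its sufficient condition depends on $\ln\Delta$ rather than $\Delta$.

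The proof of Theorem 1 places the concave correction inside a parametric minimization of the kind used for principal partitions (Fujishige, 1980). The statement resembles the theorem of Macías and Segovia (1979) that a suitable power of a quasi-metric is equivalent to a metric. Lemma 1 is a quantitative form of the known fact that every finite closure system comes from a polymatroid (see Gustafson, 2021).

Inequality (12) below and its telescoping are due to Csirmaz (1997), building on Capocelli et al. (1993). A single application gives a distortion that is at most linear in $N$. The exponential bound comes from the recursion and the reuse of $Q$. The doubling step in Lemma 3 is modeled on two-out-of-two secret sharing.

## 6 Conclusion

We have given a sufficient condition for the region of submodularity to be non-empty. For ranges between $N^{16}$ and $2^N$, it is necessary in the worst case up to a logarithmic factor. Beyond the threshold, the best comparison function can be exponentially far from the objective, even when greedy selection keeps essentially its full guarantee.

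Three questions remain. The first is the factor $\ln N$ in Theorem 3(a) and (b). The second concerns $\epsilon\ll1/N$ with unrestricted range: our lower bound still holds there, but we have no matching upper bound. The third is computational, since Theorem 1 asserts existence and we do not claim that its function can be evaluated efficiently.

## References

I. Bogunovic, J. Zhao, and V. Cevher. Robust maximization of non-submodular objectives. In *AISTATS*, 2018.

R. M. Capocelli, A. De Santis, L. Gargano, and U. Vaccaro. On the size of shares for secret sharing schemes. *Journal of Cryptology*, 6:157–167, 1993.

L. F. O. Chamon and A. Ribeiro. Approximate supermodularity bounds for experimental design. In *NIPS*, 2017.

F. Chierichetti, A. Dasgupta, and R. Kumar. On additive approximate submodularity, 2020. arXiv:2010.02912.

L. Csirmaz. The size of a share must be large. *Journal of Cryptology*, 10:223–231, 1997.

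A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5:186–196, 1980.

G. Gupta, S. Pequito, and P. Bogdan. Approximate submodular functions and performance guarantees, 2018. arXiv:1806.06323.

W. Gustafson. Polymatroids, closure operators and lattices, 2021. arXiv:2112.04600.

T. Horel and Y. Singer. Maximization of approximately submodular functions. In *NIPS*, 2016.

R. Iyer and J. Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. In *UAI*, 2012.

N. J. Kalton and J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Transactions of the AMS*, 278:803–816, 1983.

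A. Kuhnle, J. D. Smith, V. G. Crawford, and M. T. Thai. Fast maximization of non-submodular, monotonic functions on the integer lattice. In *ICML*, 2018.

B. Lehmann, D. Lehmann, and N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55:270–296, 2006.

R. A. Macías and C. Segovia. Lipschitz functions on spaces of homogeneous type. *Advances in Mathematics*, 33:257–270, 1979.

---

Appendices A, B and C prove Theorems 1, 2 and 3, respectively.

## Appendix A. Proof of Theorem 1

For $T\subseteq\Omega$ with $j=N-|T|$, let $p(T)=j-j^2/(4N)$. Then $0\le p\le N$, and adding an element lowers $p$ by an amount in $[1/2,1]$. For $t\ge0$ define
$$F_t(T)=f(T)+tp(T),\qquad m_t(S)=\min_{T\supseteq S}F_t(T),$$
$$G(S)=\int_0^\infty\big(m_t(S)-m_t(\emptyset)\big)\,\theta t^{\theta-1}dt.$$
The function $m_t(S)$ is concave and piecewise linear in $t$. It is non-decreasing in $S$, and $m_0=f$. We show that a multiple of $G$ has the required properties.

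### A.1 An uncrossing inequality

Given sets $T_1,T_2$, put $T_0=T_1\cap T_2$, $n_1=|T_1\setminus T_2|$ and $n_2=|T_2\setminus T_1|$. Direct calculation gives
$$p(T_1)+p(T_2)-p(T_0)-p(T_1\cup T_2)=\frac{n_1n_2}{2N}.$$
By (2), $f(T_1\cup T_2)-f(T_2)\le(1+\epsilon)(f(T_1)-f(T_0))$. Also $f(T_1)-f(T_0)\le F_t(T_1)-F_t(T_0)+tn_1$. Together these give
$$F_t(T_1\cup T_2)-F_t(T_2)\le(1+\epsilon)\big(F_t(T_1)-F_t(T_0)\big)+\epsilon tn_1-\frac{tn_1n_2}{2N}.$$
Unless $T_2\subsetneq T_1$, we have $n_2\ge1$ or $n_1=0$. Since $\epsilon\le1/(4N)$, in that case
$$F_t(T_1\cup T_2)-F_t(T_2)\le(1+\epsilon)\big(F_t(T_1)-F_t(T_0)\big)-\frac{tn_1}{4N}.\tag{4}$$

### A.2 The gains of $G$

Fix $S$ and $a\notin S$. Let $w=f_S(a)$ and $d_a(t)=m_t(S+a)-m_t(S)\ge0$. We claim that
$$d_a(t')\le(1+\epsilon)d_a(t)\qquad\text{for }0\le t\le t'.\tag{5}$$
Let $T_1$ attain $m_t(S+a)$ and let $T_2$ attain $m_{t'}(S)$. Since $p$ is non-increasing,
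$$d_a(t')\le F_{t'}(T_1\cup T_2)-F_{t'}(T_2)\le F_t(T_1\cup T_2)-F_t(T_2).$$
Since $T_0\supseteq S$, we have $F_t(T_1)-F_t(T_0)\le d_a(t)$. If $T_2\subsetneq T_1$, the right side of the display equals $F_t(T_1)-F_t(T_0)$. Otherwise (4) applies. In both cases (5) follows.

We obtain three bounds on $d_a$:

- By (5), $d_a(t)\le(1+\epsilon)d_a(0)=(1+\epsilon)w$.
- We have $d_a(t)\ge f(S+a)-F_t(S)\ge w-Nt$.
- For $t\ge3w$, we have $d_a(t)=0$. Indeed, adding $a$ to a superset of $S$ that omits it changes $F_t$ by at most $(1+\epsilon)w-t/2\le0$.

Thus $G$ is finite, and integration yields
$$\frac{w^{1+\theta}}{(1+\theta)N^\theta}\le G_S(a)\le(1+\epsilon)3^\theta w^{1+\theta}.$$
Moreover $(1+\epsilon)(1+\theta)3^\theta\le(3e^{21/20})^\theta\le9^\theta$. So $g=(1+\theta)N^\theta G$ has the stated gains. Once $G$ is shown to be submodular, the bound on $D(f)$ follows by dividing $g$ by the $\theta$-th power of the smallest nonzero gain of $f$.

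### A.3 Submodularity of $G$

Fix $S$ and distinct $a,b\notin S$. Define the continuous piecewise linear functions
$$I(t)=m_t(S+a)+m_t(S+b)-m_t(S)-m_t(S+a+b),$$
$$V(t)=\min\{d_a(t),d_b(t)\},\qquad H(t)=4N\big(I(t)+\epsilon V(t)\big).$$
We must show that $\int_0^\infty I(t)\,\theta t^{\theta-1}dt\ge0$. We first derive two lower bounds on $H$.

Fix $t>0$ and name the two elements so that $d_a(t)\le d_b(t)$. Let $T_1$ attain $m_t(S+a)$ and let $T_2$ attain $m_t(S+b)$. If $T_2\subsetneq T_1$, then $T_1$ also attains $m_t(S+b)$, and we replace $T_2$ by $T_1$. Hence (4) applies.

Put $z=F_t(T_0)-m_t(S)\ge0$, so that $F_t(T_1)-F_t(T_0)=V-z$. Then
$$I\ge V-\big(F_t(T_1\cup T_2)-F_t(T_2)\big)\ge z+\frac{tn_1}{4N}-\epsilon V.$$
Consequently $H\ge Nz+tn_1$. If $n_1=0$, then $T_0=T_1$ and $z=V$. This gives the first bound,
$$H(t)\ge\min\{t,NV(t)\}.\tag{6}$$

Next let $q(t)\in[0,N]$ be the right derivative of $m_t(S)$ in $t$, which is non-increasing. Suppose that $V$ and $m_t(S)$ are differentiable at $t$, which excludes finitely many points. The affine function $t'\mapsto F_{t'}(T_1)$ lies above $V(t')+m_{t'}(S)$ and touches it at $t$. Therefore
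$$-V'(t)=q(t)-p(T_1)\le q(t)-p(T_0)+n_1.$$
With $t^+=(1+1/N)t$, concavity gives
$$\frac tNq(t^+)\le m_{t^+}(S)-m_t(S)\le F_{t^+}(T_0)-m_t(S)=z+\frac tNp(T_0).$$
Combining the last two displays with $H\ge Nz+tn_1$ gives the second bound,
$$-tV'(t)\le H(t)+t\big(q(t)-q(t^+)\big).\tag{7}$$

Let $t_*$ be the largest $t\ge0$ with $V(t)\ge t$. It exists because $V$ is continuous, non-negative and eventually zero, and it satisfies $V(t_*)=t_*$. For $t>t_*$, (6) gives $H\ge V$, so $I\ge(1/(4N)-\epsilon)V\ge0$.

It remains to integrate over $[0,t_*]$. On this interval (5) gives $V(t)\ge t_*/(1+\epsilon)\ge t/2$, and so $H(t)\ge t$ by (6). Since $\theta\le1$,
$$\mathcal H:=\int_0^{t_*}H(t)t^{\theta-1}dt\ge\frac{t_*^{1+\theta}}2.$$
The function $q(t)-q(t^+)$ is non-negative, and
$$\int_0^{t_*}\big(q(t)-q(t^+)\big)dt=\int_0^{t_*}q-\frac N{N+1}\int_0^{t_*^+}q\le\frac1{N+1}\int_0^{t_*}q\le t_*.$$
Integrating by parts and using (7), we get
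$$\int_0^{t_*}V\,\theta t^{\theta-1}dt=t_*^{1+\theta}+\int_0^{t_*}(-tV')\,t^{\theta-1}dt\le2t_*^{1+\theta}+\mathcal H\le5\mathcal H.$$
Since $I=H/(4N)-\epsilon V$, we conclude that
$$\int_0^{t_*}I\,\theta t^{\theta-1}dt\ge\Big(\frac\theta{4N}-5\epsilon\Big)\mathcal H=0.\qquad∎$$

## Appendix B. Proof of Theorem 2

In this appendix $N$ is the final number of elements and is assumed large. Intermediate ground sets are smaller. Put
$$K=\lfloor N/2\rfloor,\qquad h=\lceil1/\epsilon\rceil\le N^2,\qquad r=\lceil8\ln N\rceil,$$
and let $P$ be the power of two in $[N^4,2N^4)$. Every ground set will contain $Q=\{a_1,\dots,a_K\}$.

Call $g$ *admissible* for $f$ if it is submodular, $g_S(a)\ge f_S(a)$ always, and $g_S(a)=0$ whenever $f_S(a)=0$. We use two immediate consequences.

- If $f_S(R)=0$, then $g_S(R)=0$.
- Suppose $X$ is disjoint from $\Omega'$, and the restriction of $f_X$ to $\Omega'$ equals $\lambda f'$ with $\lambda>0$. Then the restriction of $g_X/\lambda$ to $\Omega'$ is admissible for $f'$.

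We say that $f$ *forces* the number $\pi$ if every admissible $g$ satisfies
$$g_Q(\Omega)+\frac{g(\Omega)}P\ge\pi.\tag{8}$$
Each round increases the ratio $\pi/f(\Omega)$. Lemma 2 turns (8) into a gain, and Lemma 3, applied twice, restores the form (8).

### B.1 Using the set $Q$

**Lemma 2.** *Let $f$ be an integer-valued $\epsilon$-DR function on $\Omega$, with $|\Omega|\le N-2$. Suppose that $f$ forces $\pi$ and that $W=f(\Omega)\ge1$. Put $w=(8h+1)rW$. Then there are a ground set $\Omega^1\supseteq\Omega$ with $10r+2$ new elements, a set $B\subseteq\Omega^1$, and an integer-valued $\epsilon$-DR function $f^1$ on $\Omega^1$ such that:*

*(i) $f^1(\Omega^1)\le Pw$, and $f^1_S(B)\le w$ for all $S$;*

*(ii) every $g$ admissible for $f^1$ satisfies*
$$g(B)\ge\pi^1:=\frac{(8h+K)r\pi}{1+(K+1)/P}.$$

*Proof.* **Construction.** Let $B$ consist of $8r$ new elements. Choose $B_1,\dots,B_K\subseteq B$ with
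$$|B_i\setminus B_j|\ge r\qquad(i\ne j).$$
Independent uniformly random subsets work with positive probability. Indeed, by Hoeffding's inequality each ordered pair fails with probability at most $e^{-r/4}\le N^{-2}$. Note that $|B\setminus B_i|\ge r$ as well.

Let $Z$ consist of $2r$ further elements. Give each $r$-subset of $Z$ a label in $\{0,\dots,K\}$, using every label, and fix a subset $Z_i$ with label $i$. With two more new elements $a_0$ and $s$, put
$$\Omega^1=(\Omega+a_0)\cup B\cup Z\cup\{s\}.$$
For $0\le i\le K$, let $\Omega_i=(\Omega+a_0)\setminus\{a_i\}$ and $Q_i=(Q+a_0)\setminus\{a_i\}$. Let $f^{(i)}$ be the copy of $f$ on $\Omega_i$ in which $a_0$ replaces $a_i$, so that $f^{(0)}=f$. For $S\subseteq\Omega^1$, define
$$u_i(S)=W-f^{(i)}(S\cap\Omega_i),\qquad\sigma_0(S)=h\,|B\setminus S|,$$
$$\sigma_i(S)=\mathbf 1[s\notin S,\ a_i\notin S]\,\max\big\{0,\ r-|(S\cap B)\setminus B_i|\big\}\qquad(1\le i\le K),$$
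$$\sigma(S)=\max_{1\le i\le K}\sigma_i(S),\qquad\ell(S)=w\,|(\Omega+a_0)\setminus S|+W\sigma_0(S)+W\sigma(S).$$
All of these functions are non-negative and non-increasing. They satisfy $\sigma_iu_i\le W(\sigma_0+\sigma)\le w$ and $\sigma_iu_i\le\ell\le Nw$.

Call $S$ *low* if $|S\cap Z|<r$ and *high* if $|S\cap Z|>r$. If $|S\cap Z|=r$, the *type* of $S$ is the label of $S\cap Z$. Set
$$u(S)=\begin{cases}hNw\,(r-|S\cap Z|)+\ell(S)&\text{if }S\text{ is low},\\ \sigma_i(S)\,u_i(S)&\text{if }S\text{ has type }i,\\ 0&\text{if }S\text{ is high},\end{cases}$$
and let $f^1(S)=u(\emptyset)-u(S)$.

**Diminishing returns.** Along an increasing chain, the sets are first low, then of a single type, and then high. All gains at high sets are zero. We list the gain of each element $x$ at the other sets.

- *$x\in Z$.* At low sets the gain lies in $[hNw,(h+1)Nw]$. At sets of type $i$ it is $\sigma_iu_i$, which is non-increasing and at most $w$.
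- *$x\in B$.* At low sets the gain lies in $[hW,(h+1)W]$, because $x$ lowers $\sigma$ by at most $1$. At sets of type $0$ it is $hu_0$. At sets of type $i\ge1$ it is $u_i\mathbf 1[x\notin B_i,\ \sigma_i>0]$. Both expressions are non-increasing and at most $hW$.
- *$x\in\Omega+a_0$.* At low sets the gain lies in $[w,w+rW]$. At sets of type $i$ it is at most $w$. If $x\ne a_i$, it equals the non-increasing factor $\sigma_i$ times a gain of the $\epsilon$-DR function $f^{(i)}$. If $x=a_i$, it equals the non-increasing function $\sigma_iu_i$ for $i\ge1$, and zero for $i=0$.
- *$x=s$.* At low sets the gain is $W\sigma$. At sets of type $i\ge1$ it is $\sigma_iu_i\le W\sigma$, and at sets of type $0$ it is zero. It is therefore non-increasing.

Since $1/h\le\epsilon$ and $rW/w\le\epsilon$, the function $f^1$ is non-decreasing and $\epsilon$-DR.

**Proof of (i).** We have $f^1(\Omega^1)=u(\emptyset)\le(hr+1)Nw\le Pw$. Adding $B$ to any set $S$ lowers $u$ by at most $W(\sigma_0(S)+\sigma(S))\le w$.

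**Proof of (ii).** Let $g$ be admissible for $f^1$. Put $X_0=Z_0$ and $\lambda_0=8hr$. For $i\ge1$, put $X_i=Z_i\cup B_i$ and $\lambda_i=r$.

The restriction of $f^1_{X_i}$ to $\Omega_i$ is $\lambda_if^{(i)}$, so (8) applies to $g_{X_i}/\lambda_i$ with $Q_i$ in place of $Q$. Also $u(X_i\cup B)=0$, which gives
$$g_{X_i}(\Omega_i)\le g_{X_i}(\Omega^1)=g_{X_i}(B)\le g(B).$$
It follows that
$$g_{X_i\cup Q_i}(\Omega^1)\ge g_{X_i\cup Q_i}(\Omega_i)\ge\lambda_i\pi-\frac{g(B)}P\qquad(0\le i\le K).\tag{9}$$

Let $A_i=\{a_1,\dots,a_i\}$, with $A_0=\emptyset$. For $i\ge1$ we have $u(X_i+s)=0$ and $A_{i-1}\cup B_i\subseteq X_i\cup Q_i$. Submodularity and (9) now give
$$g_Q(B)\ge g_{X_0\cup Q}(B)=g_{X_0\cup Q}(\Omega^1)\ge8hr\pi-\frac{g(B)}P,\tag{10}$$
$$g_{A_{i-1}\cup B_i}(s)\ge g_{X_i\cup Q_i}(s)=g_{X_i\cup Q_i}(\Omega^1)\ge r\pi-\frac{g(B)}P.\tag{11}$$

By the choice of the sets $B_j$, the function $\sigma$ vanishes at the low sets $A_{i-1}\cup B$ and $A_i\cup B_i$. So $s$ has zero gain at both, for $f^1$ and hence for $g$. Apply submodularity to these two sets with $s$ added, and then use monotonicity. This yields
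$$g(A_{i-1}\cup B)+g(A_i\cup B_i)\ge g(A_i\cup B)+g(A_{i-1}\cup B_i)+g_{A_{i-1}\cup B_i}(s).$$
Since $g_{A_{i-1}}(a_i)\ge g_{A_{i-1}\cup B_i}(a_i)$, we obtain
$$g_{A_{i-1}}(B)-g_{A_i}(B)\ge g_{A_{i-1}\cup B_i}(s).\tag{12}$$
Summing (12) over $1\le i\le K$ and inserting (10) and (11) gives
$$g(B)\ge(8h+K)r\pi-\frac{K+1}P\,g(B).\qquad∎$$

### B.2 Amplification

**Lemma 3.** *Let $f$ be an integer-valued $\epsilon$-DR function on $\Omega$. Let $R\subseteq\Omega$, and let $v$ be an integer with $f_S(R)\le v$ for all $S$. Let $Y$ consist of $k$ disjoint pairs of new elements, and let $\mathcal T$ be the family of the $2^k$ subsets of $Y$ that contain exactly one element of each pair. There is an integer-valued $\epsilon$-DR function $f'$ on $\Omega\cup Y$ such that:*

*(i) $f'(\Omega\cup Y)=f(\Omega)+(2^k-1)v$, and $f'_S(\Omega)\le f(\Omega)$ for all $S$;*

*(ii) for every $\tau\in\mathcal T$, the restriction of $f'_\tau$ to $\Omega$ is $f$;*

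*(iii) every $g$ admissible for $f'$ satisfies $g(\Omega\cup Y)\ge\sum_{\tau\in\mathcal T}g_\tau(R)$.*

*Proof.* Call $U\subseteq Y$ *free* if it contains no complete pair. For $S\subseteq\Omega$ and $U\subseteq Y$, set
$$f'(S\cup U)=\begin{cases}f(S)+(2^k-2^{k-|U|})v&\text{if }U\text{ is free},\\ f(S\cup R)+(2^k-1)v&\text{otherwise.}\end{cases}$$
Properties (i) and (ii) are immediate. Along a chain, the gain of $a\in\Omega$ is first of the form $f_S(a)$ and then of the form $f_{S\cup R}(a)$. So it satisfies Definition 3.

Along a chain, the gain of $y\in Y$ passes through the following stages in order, possibly skipping some.

1. While $U+y$ is free, the gain is $2^{k-|U|-1}v$, which is non-increasing.
2. While $U$ is free and contains the partner of $y$, the gain is $f_S(R)+(2^{k-|U|}-1)v$. By (2), it grows by a factor of at most $1+\epsilon$ within this stage. It is at most $2^{k-|U|}v$, and hence at most every gain in stage 1, where $U$ was strictly smaller.
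3. Once $U$ is not free, the gain is zero.

Thus $f'$ is non-decreasing and $\epsilon$-DR.

For (iii), let $\varphi(U)=g_U(Y\cup R)$ for $U\subseteq Y$. This function is supermodular, and by admissibility it vanishes when $U$ is not free. Hence $\varphi(U)\ge\varphi(U+x)+\varphi(U+y)$ for each pair $\{x,y\}$ disjoint from $U$. Splitting on the $k$ pairs in turn gives
$$g(\Omega\cup Y)\ge\varphi(\emptyset)\ge\sum_{\tau\in\mathcal T}\varphi(\tau)\ge\sum_{\tau\in\mathcal T}g_\tau(R).\qquad∎$$

### B.3 One round

Suppose $f$ forces $\pi$ and has $f(\Omega)=W$. Let $f^1$, $B$, $w$ and $\pi^1$ be given by Lemma 2.

First apply Lemma 3 to $f^1$, with $R=B$, $v=w$ and $2^k=P^3$. The resulting function $f^2$ on $\Omega^2$ satisfies
$$f^2(\Omega^2)\le(P^3+P)w,\qquad f^2_S(Q)\le f^1(\Omega^1)\le Pw\quad\text{for all }S.$$
By parts (ii) and (iii) of that lemma, every $g$ admissible for $f^2$ has $g(\Omega^2)\ge P^3\pi^1$.

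Then apply Lemma 3 to $f^2$, with $R=Q$, $v=Pw$ and $2^k=P$. The resulting function $f^3$ on $\Omega^3$ satisfies
$$f^3(\Omega^3)\le(P^3+P^2)w.\tag{13}$$
Let $g$ be admissible for $f^3$. For each of the $P$ sets $\tau\in\mathcal T$, the restriction of $g_\tau$ to $\Omega^2$ is admissible for $f^2$. Therefore
$$g_Q(\Omega^3)\ge g(\tau\cup\Omega^2)-g(\tau\cup Q)=g_\tau(\Omega^2)-g_\tau(Q)\ge P^3\pi^1-g_\tau(Q).$$
By Lemma 3(iii), the average of $g_\tau(Q)$ over $\tau$ is at most $g(\Omega^3)/P$. So $f^3$ forces $P^3\pi^1$, which restores (8).

By (13), the round multiplies the ratio $\pi/f(\Omega)$ by at least
$$\frac{8h+K}{8h+1}\cdot\frac1{(1+(K+1)/P)(1+1/P)}\ge\frac{1+\epsilon N/40}{(1+N^{-3})^2},$$
where we used $8h+1\le17/\epsilon$. For large $N$, it multiplies $f(\Omega)$ by at most $2P^3(8h+1)r\le N^{15}$. It adds $10r+2+8\log_2P\le130\ln N$ elements.

### B.4 Iteration

Start from $f(S)=\mathbf 1[y\in S]$ on the ground set $Q+y$. This function has total value $1$ and forces $\pi=1$. Perform $L$ rounds. The ground set never has more than $K+1+130N/300\le N-2$ elements, so Lemma 2 always applies. The final function has $f(\Omega)\le N^{15L}$.

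A function $g$ attaining $D(f)$ is admissible, and it satisfies $g_Q(\Omega)\le g(\Omega)\le D(f)f(\Omega)$. Hence (8) gives $(1+1/P)D(f)\ge\pi/f(\Omega)$, and so
$$\ln D(f)\ge L\Big(\ln\Big(1+\frac{\epsilon N}{40}\Big)-\frac3{N^3}\Big)\ge\frac L{50}\ln(1+\epsilon N).$$
The last step uses $\ln(1+x/40)\ge\frac1{40}\ln(1+x)$ and $\ln(1+\epsilon N)\ge1/(2N)$.

Finally, add elements of zero gain until the ground set has exactly $N$ elements. This does not change the distortion. ∎

## Appendix C. Proof of Theorem 3

**Upper bounds.** Theorem 1 gives (a), and it gives (b) for $\epsilon\le1/(20N)$. For every $\epsilon\le1$, Lemma 1 gives $\ln D(f)\le2N$. This covers (c) and the rest of (b).

**Lower bounds.** All three follow from a single estimate. For an absolute constant $c>0$, all $0<\epsilon\le1$ and all $\Delta\ge N^{16}$,
$$\ln D(N,\epsilon,\Delta)\ge c\,\frac{\ln(1+\epsilon N)}{\ln N}\,\min\{N,\ln\Delta\}.\tag{14}$$
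For (a) and (b), use $\ln(1+x)\ge\frac12\min\{x,1\}$. For (c), use $\ln(1+\epsilon N)\ge\eta\ln N$.

To prove (14), take
$$L=\Big\lfloor\min\Big\{\frac N{300\ln N},\ \frac{\ln\Delta}{16\ln N}\Big\}\Big\rfloor\ge1.$$
If $\epsilon\ge N^{-2}$, Theorem 2 gives (14) directly.

Suppose instead that $\lambda=\epsilon N^2<1$. Let $f$ be the function of Theorem 2 with violation $N^{-2}$, and put $D=D(f)$. Then $\ln D\ge L/(100N)$. For large $N$, Theorem 1 gives $D\le(9Ne^{N/20})^{20/N}\le3$.

Let $g$ attain $D$, and put $\tilde f=\lambda f+(1-\lambda)g$. The gains of $\tilde f$ are at least those of $f$, and at most $\lambda+(1-\lambda)D$ times those of $f$. Its range is therefore at most $3N^{15L}\le\Delta$. It is also $\epsilon$-DR, since for $S\subseteq T$,
$$\tilde f_T(a)\le\tilde f_S(a)+\lambda N^{-2}f_S(a)\le(1+\epsilon)\tilde f_S(a).$$

A function attaining $D(\tilde f)$ also approximates $f$, which gives $D\le(\lambda+(1-\lambda)D)\,D(\tilde f)$. Hence
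$$\ln D(\tilde f)\ge-\ln\Big(1-\lambda\frac{D-1}D\Big)\ge\frac{\lambda\ln D}3\ge\frac{\epsilon NL}{300}.$$
This proves (14) in the remaining case. ∎
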